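\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,times,hyperref}

\newcommand{\RB}{\mathbb{R}}
\newcommand{\PB}{\mathbb{P}}
\newcommand{\EB}{\mathbb{E}}
\newcommand{\ds}{\mathsf{d}}
\newcommand{\NC}{\mathcal{N}}
\newcommand{\HC}{\mathcal{H}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{On empirical Jacobians, local variation and generalisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
MacDonald, Valmadre and Lucey bound the test error of an interpolating model by the covering radius of the $N$ training points, multiplied by the sum of the Lipschitz norm of the target, the largest empirical Jacobian norm and the largest local variation of the Jacobian. For data of intrinsic dimension $d\geq3$ we show that, up to logarithms, the first term can be divided by $N$ and the second by $\sqrt N$. At the same time both maxima can be replaced by means, and interpolation can be dispensed with. The new bound holds for all Lipschitz models at once and does not involve the ambient dimension. A companion bound has an absolute constant and no factor $\log N$, and covers Gaussian latent variables. We prove that every power of $N$ in these bounds is optimal. For smooth deep networks with bounded weight norms we also eliminate the local variation, obtaining the optimal rate $N^{-1/2-1/d}$.
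\end{abstract}

\section{Introduction}

This paper asks how much test error a model can incur on account of its input-output Jacobian. The main generalisation theorem of MacDonald, Valmadre and Lucey \cite[Theorem 6.1]{mvl} allows an error of about $N^{-1/d}$ for each unit of Jacobian norm, where $N$ is the sample size and $d$ is the intrinsic dimension of the data. Its appeal is that it applies to every Lipschitz model, with no reference to a hypothesis class. Its drawback, which those authors point out, is that $N^{-1/d}$ is much slower than the usual $N^{-1/2}$.

We show that the correct allowance is $N^{-1/2-1/d}$, which is smaller than both, and that no hypothesis class is needed to obtain it. The slow rate is attached only to the \emph{variation} of the Jacobian near the training points.

We make four contributions.
\begin{enumerate}
\item Our main result, Theorem \ref{thm:main}, improves every term of \cite[Theorem 6.1]{mvl}. Up to logarithms it gains a factor $N$ on the target and a factor $\sqrt N$ on the empirical Jacobian. It replaces sample maxima by sample means. It applies to models with any training error, and hence at every step of training.
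\item Theorem \ref{thm:dense} gives a version with an absolute constant and no factor $\log N$. It covers Lipschitz images of Gaussians, a case left open in \cite{mvl}.
\item Theorem \ref{thm:networks} shows that, for norm-bounded networks with smooth activations, the \emph{whole} bound improves by a factor $\sqrt N$, at any fixed depth and any width.
\item Theorem \ref{thm:lower} shows that none of the powers of $N$ in these results can be improved.
\end{enumerate}

\section{Related work}

\textbf{Bounds from data complexity:} The bound of \cite{mvl} builds on that of Ma and Ying \cite{maying}. Maurer \cite{maurer} gives bounds over unconstrained classes in which the covering radius is replaced by a mean nearest-neighbour distance. Hou et al.\ \cite{hou} use optimal transport to dispense with interpolation and to average local Lipschitz constants over a partition. Ashlagi et al.\ \cite{ashlagi} and Hanneke et al.\ \cite{hanneke} replace the Lipschitz norm by an average slope. Thus averaging, and the removal of the logarithm, have precedents. In all of these bounds for Lipschitz models, however, unit slope costs at least order $N^{-1/d}$. We know of no earlier bound, valid for all Lipschitz models, which reduces this cost.

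\textbf{Higher smoothness:} If the Jacobian is globally Lipschitz and $d>4$, classical entropy estimates give the rate $N^{-2/d}$, and further derivatives improve this until it reaches $N^{-1/2}$; see \cite{kloeckner,hou}. Sampling inequalities \cite{nww,krieg} give faster rates when the model, the target and the domain are all sufficiently regular. The exponent $2/d$ follows from our results, and we do not claim it as new. Our main theorem assumes only that the model, the target and the generator of the data are Lipschitz. It measures the variation of the Jacobian on average and at a single scale, and its first-order terms decay faster than $N^{-1/2}$.

\textbf{Methods:} Subtracting local means or values at nearest neighbours is a known way to integrate one fixed Lipschitz function at the rate $N^{-1/2-1/d}$ \cite{haber,leluc}. The same exponent governs the entropy of convex hulls of $d$-dimensional subsets of Hilbert space \cite{carl}, so it is the expected answer for linear models. We combine this kind of differencing with a multiscale decomposition of the Jacobian, in the tradition of chaining and of piecewise polynomial approximation \cite{birman}. Our auxiliary Theorem \ref{thm:features} adapts the usual analysis of $\ell^1$ penalties with Lipschitz losses \cite{vdg}. Nearest-neighbour estimates for unbounded distributions appear in \cite{kohler}.

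\section{Background and paper outline}

\subsection{The empirical Jacobian bound}

A \emph{model} is a Lipschitz map $f:\RB^{d_0}\to\RB^{d'}$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $B(x,r)$ for a closed ball. Data may lie in a Lebesgue null set, so we fix a convention: $Jf$ is any bounded Borel matrix field which equals the derivative of $f$ Lebesgue-almost everywhere. Our upper bounds hold for every such choice. As in \cite{mvl}, the local variation over a set $S$ is
\[
V_S(Jf):=\sup_{x,x'\in S}\|Jf(x)-Jf(x')\|.
\]
If $B$ is a ball and $T$ lies in the closed convex hull of $Jf(B)$, then the derivative of $x\mapsto f(x)-Tx$ has norm at most $V_B(Jf)$ almost everywhere in $B$. Hence
\begin{equation}\label{eq:taylor}
\|f(x)-f(x')-T(x-x')\|\leq V_B(Jf)\,\|x-x'\|\qquad(x,x'\in B).
\end{equation}

Let $x_1,\dots,x_N$ be i.i.d.\ from a distribution $\PB$, and let $f^*$ be a target with Lipschitz norm $L^*$. Theorem 6.1 of \cite{mvl} states that, on the event that the balls $B(x_i,\delta)$ cover the support of $\PB$, every model which agrees with $f^*$ on the sample satisfies
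\begin{equation}\label{eq:old}
\EB_{x\sim\PB}\|f(x)-f^*(x)\|\leq\delta\Big(L^*+\max_i\big(\|Jf(x_i)\|+V_{B(x_i,\delta)}(Jf)\big)\Big).
\end{equation}
For Lipschitz images of compact connected $d$-manifolds, this event has probability at least $1-\epsilon$ with $\delta=O\big((\log(N/\epsilon)/N)^{1/d}\big)$ \cite[Theorem 4.2]{mvl}.

\subsection{Differences between neighbours}

The proof of \eqref{eq:old} bounds separately the changes in $f$ and in $f^*$ between a test point and a nearby training point. But the training set itself contains about $N$ pairs of nearby points, and on these pairs the two changes cancel. Up to local variation, the change in $f$ is the Jacobian applied to a vector of length $\delta$. A model which fits the data has therefore solved a locally linear regression problem with $N$ examples of size $\delta$, and one may hope for an error of order $\delta/\sqrt N$.

The difficulty is that the coefficient of this regression changes from place to place. We decompose it over the scales $2^k\delta$. At scale $2^k\delta$ it changes, on average, by $2^k$ times its local variation, while the number of examples available grows like $2^{kd}$. The resulting errors are proportional to $2^{k(1-d/2)}$, and are summable when $d\geq3$.

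Section \ref{sec:theory} describes our distributions and a tool for making this argument rigorous. Section \ref{sec:gen} states the bounds and Section \ref{sec:lower} their optimality. The appendix contains the proofs.

\section{General theory}\label{sec:theory}

Throughout, $\PB$ is the pushforward of a Borel probability measure $\nu$ on a separable metric space $(M,\ds)$ by a $1$-Lipschitz map $G:M\to\RB^{d_0}$. We call $(M,\ds,\nu)$ the \emph{latent space}. The sample is $x_i=G(z_i)$, with the $z_i$ i.i.d.\ from $\nu$. The target is a fixed map $f^*:G(M)\to\RB^{d'}$ with Lipschitz norm $L^*$.

\begin{definition}
We call $\PB$ \textbf{$d$-regular} if $M$ is compact and connected and has a finite cover by open sets, each carried by a bi-Lipschitz chart onto a bounded convex subset of $\RB^d$ with nonempty interior, on which $\nu$ has a Lebesgue density bounded above and away from zero.

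We call $\PB$ \textbf{$(\kappa,d)$-dense}, where $\kappa>0$, if $M$ is a geodesic space and, for independent $z,z_1,z_2,\dots$ with law $\nu$,
\begin{equation}\label{eq:dense}
\EB\min_{i\leq m}\ds(z,z_i)^2\leq\kappa^2m^{-2/d}\qquad\text{for all }m\geq1.
\end{equation}
\end{definition}

Both classes contain all of the distributions for which a rate is derived in \cite{mvl}.

\begin{theorem}\label{thm:examples}
Let $d\geq3$. The normalised volume measure of a compact, connected, embedded $d$-dimensional submanifold of Euclidean space, with boundary and corners allowed, is $d$-regular. Every $d$-regular distribution is $(\kappa,d)$-dense for some $\kappa$. The uniform distribution on $[0,1]^d$ is $(\sqrt d,d)$-dense, and the standard Gaussian on $\RB^d$ is $(8\sqrt d,d)$-dense. Pushing forward by a $\lambda$-Lipschitz map preserves both properties, with $\kappa$ replaced by $\lambda\kappa$.
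\end{theorem}

The next theorem compares test and training errors for combinations of fixed vector-valued features. The dimensions of the features play no role in it, which is why $d_0$ is absent from our bounds. We write $\nu h=\int h\,d\nu$ and $\nu_Nh=N^{-1}\sum_ih(z_i)$, and for $N\geq3$ and $0<\epsilon<1$ we set
\begin{equation}\label{eq:eta}
\eta:=\frac{d'\log(N/\epsilon)}{N}.
\end{equation}

\begin{theorem}\label{thm:features}
Let $y:M\to\RB^{d'}$ be bounded and Borel. Let $\psi_1,\dots,\psi_m$, with $m\leq N$, be Borel maps from $M$ to Euclidean spaces such that $\|\psi_a\|_\infty\leq1/\eta$ and $\nu\|\psi_a\|^2\leq1/\eta$. Then with probability at least $1-\epsilon/2$, for all matrices $T_a$ with $d'$ rows, the map $g=\sum_aT_a\psi_a$ satisfies
\[
\nu\|g-y\|\leq\tfrac32\,\nu_N\|g-y\|+C\Big(\sum_a\|T_a\|+\eta\|y\|_\infty\Big),
\]
where $C$ is an absolute constant.
\end{theorem}

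\section{Local variation and generalisation}\label{sec:gen}

We can now state our main result.

\begin{theorem}\label{thm:main}
Let $\PB$ be $d$-regular with $d\geq3$. There are constants $c_0,C$, depending only on the latent space, with the following property. Let $N\geq3$ and $0<\epsilon<1$, define $\eta$ by \eqref{eq:eta}, and suppose that $\delta:=c_0\eta^{1/d}$ is at most the diameter of $M$. Then with probability at least $1-\epsilon$, every Lipschitz $f:\RB^{d_0}\to\RB^{d'}$ satisfies
\begin{equation}\label{eq:main}
\begin{split}
\EB_{x\sim\PB}\|f(x)-f^*(x)\|\leq{}&\frac2N\sum_{i=1}^N\|f(x_i)-f^*(x_i)\|\\
&+C\delta\bigg(\eta L^*+\frac{\sqrt\eta}{N}\sum_{i=1}^N\|Jf(x_i)\|+\frac1N\sum_{i=1}^NV_{B(x_i,\delta)}(Jf)\bigg).
\end{split}
\end{equation}
If $f^*$ is only bounded and Borel, the same holds with $\delta L^*$ replaced by $\|f^*\|_\infty$.
\end{theorem}

For a fixed output dimension, $\delta$ has the same order here as in \eqref{eq:old}. Omitting constants and logarithms, the two bounds compare as follows.
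\begin{center}
\begin{tabular}{lll}
\hline
 & Bound \eqref{eq:old} & Bound \eqref{eq:main}\\
\hline
Training error & must vanish & arbitrary\\
Lipschitz norm of target & $N^{-1/d}\,L^*$ & $N^{-1-1/d}\,L^*$\\
Empirical Jacobian norm & $N^{-1/d}\times$ maximum & $N^{-1/2-1/d}\times$ mean\\
Local variation & $N^{-1/d}\times$ maximum & $N^{-1/d}\times$ mean\\
\hline
\end{tabular}
\end{center}

\textbf{Smooth and piecewise affine models:} If $Jf$ is Lipschitz, the local variation is $O(\delta)$. For interpolating models, \eqref{eq:main} is then $O(\delta^2)$ where \eqref{eq:old} is of order $\delta$, although neither $f^*$ nor $G$ need be differentiable. If $f$ is a ReLU network, a single kink near a single training point can make the maximum local variation comparable to $\sup\|Jf\|$. The mean is at most $2\sup\|Jf\|$ times the \emph{fraction} of training points within $\delta$ of a kink.

\textbf{Gaussian latents:} The constants in Theorem \ref{thm:main} depend on the latent space, which must be compact. Both restrictions disappear if we return to maxima. Write
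\[
\ell(f):=\max_i\|f(x_i)-f^*(x_i)\|,\qquad V_r(f):=\sup_{x\in G(M)}V_{B(x,r)}(Jf).
\]

\begin{theorem}\label{thm:dense}
Let $\PB$ be $(\kappa,d)$-dense with $d\geq3$. Let $0<\epsilon<1$, $u:=d'+\lceil\log(2/\epsilon)\rceil$, $N\geq2u$ and $r:=\kappa(u/N)^{1/d}$. Then with probability at least $1-\epsilon$, every Lipschitz $f:\RB^{d_0}\to\RB^{d'}$ satisfies
\[
\EB_{x\sim\PB}\|f(x)-f^*(x)\|\leq3\ell(f)+Cr\bigg(\sqrt{\frac uN}\Big(L^*+\max_i\|Jf(x_i)\|\Big)+V_r(f)\bigg),
\]
where $C$ is an absolute constant.
\end{theorem}

Whenever the balls $B(x_i,\delta)$ cover $G(M)$, one has $V_r(f)\leq\max_iV_{B(x_i,\delta+r)}(Jf)$. So $V_r$ is the counterpart of the local variation in \eqref{eq:old}, and it still makes sense when no finite cover exists.

\textbf{Smooth networks:} The local variation is identified in \cite{mvl} as an obstacle to evaluating \eqref{eq:old}. For smooth networks it can be traded for weight norms, with a gain in the rate. Fix $w\geq1$ and an activation $\sigma$ such that $\sigma(0)=0$ and both $\sigma$ and $\sigma'$ are Lipschitz; examples are tanh, GELU and SiLU. Define networks of depth $l$ and arbitrary finite width by
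\begin{align*}
\NC_1&:=\{x\mapsto b+\langle a,x\rangle:\ |b|+\|a\|\leq w\},\\
\NC_{l+1}&:=\Big\{b+\sum\nolimits_ja_j\,\sigma\circ g_j:\ g_j\in\NC_l,\ |b|+\sum\nolimits_j|a_j|\leq w\Big\}.
\end{align*}

\begin{theorem}\label{thm:networks}
In the setting of Theorem \ref{thm:dense}, suppose that $d'=1$ and that $G(M)$ lies in the unit ball. Fix a depth $L$. Then with probability at least $1-\epsilon$, every $f\in\NC_L$ satisfies
\[
\EB_{x\sim\PB}|f(x)-f^*(x)|\leq3\ell(f)+C_\NC\,\kappa\,(1+L^*)\Big(\frac uN\Big)^{\frac12+\frac1d},
\]
where $C_\NC$ depends only on $\sigma$, $w$ and $L$.
\end{theorem}

For interpolating networks, this rate is the product of the $N^{-1/2}$ given by hypothesis complexity \cite{bm} and the $N^{-1/d}$ given by data complexity.

\section{Optimality}\label{sec:lower}

Each of the following examples isolates one term of our bounds by making all of the others vanish.

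\begin{theorem}\label{thm:lower}
Fix $d\geq3$, $d'=1$ and $\epsilon\in(0,1/2)$. There is $c>0$ such that, for all large $N$ and each statement below, there are a distribution and a target for which, with probability at least $1/2$, some interpolating model $f$ satisfies that statement. Here $R(f):=\EB_{x\sim\PB}|f(x)-f^*(x)|$.
\begin{enumerate}
\item $f^*=0$, $f$ is linear, $\|Jf\|=1$ and $R(f)\geq cN^{-1/2-1/d}$.
\item $f^*=0$, $Jf(x_i)=0$ for all $i$, $V_r(f)\leq2$ and $R(f)\geq cN^{-1/d}$.
\item $f^*=0$, $Jf(x_i)=0$ for all $i$, and $R(f)>c\,\delta\,N^{-1}\sum_iV_{B(x_i,\delta)}(Jf)$, with $\delta$ as in Theorem \ref{thm:main}.
\item $f=0$, $L^*=1$ and $R(f)\geq cN^{-1-1/d}$.
\item $f=0$, $L^*=1$ and $R(f)\geq cN^{-1/2-1/d}$.
\end{enumerate}
In statements 1--4 the latent space is the uniform unit cube, and in statement 5 the distribution is $(1,d)$-dense. If $\sigma'(0)\neq0$, the error in statement 1 is also attained by an interpolating member of $\NC_L$, with $G(M)$ in the unit ball and with $c$ depending also on $\sigma$ and $L$.
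\end{theorem}

Thus, among bounds which do not depend on $d_0$, the dependence on $N$ of every coefficient in Theorems \ref{thm:dense} and \ref{thm:networks} is optimal. In Theorem \ref{thm:main} the coefficient of the local variation is optimal including its logarithm, and the other two are optimal up to logarithms.

\section{Discussion}

Our hypotheses on the data are more specific than the abstract covering condition under which \eqref{eq:old} holds, and we assume $d\geq3$. In Theorem \ref{thm:main} this assumption serves only to sum a geometric series; for $d=2$ the same proof gives an extra factor $\log N$ on the local variation. We have not optimised our constants, so \eqref{eq:old} may be numerically smaller for small samples.

We do not address the ansatz of \cite{mvl} which links loss sharpness to the Jacobian. Our results do bear on its use. If an interpolating model has test error well above $\delta(\eta L^*+\sqrt\eta\,N^{-1}\sum_i\|Jf(x_i)\|)$, then Theorem \ref{thm:main} forces its mean local variation to be at least of order that error divided by $\delta$. This suggests studying the effect of flatness on local variation directly.

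\section{Conclusion}

We determined the optimal power of $N$ for each term of the empirical Jacobian generalisation bound. The Jacobian norm enters at the rate $N^{-1/2-1/d}$, and only its local variation enters at the rate $N^{-1/d}$. For regular data both can be averaged over the sample, and the model need not interpolate.

\appendix
\section{Proofs}

The value of $C$ may change from line to line. Ties between nearest points are broken by a fixed ordering, and $\xi_1,\xi_2,\dots$ are independent uniform signs. Besides Chernoff's bounds, we use the following published inequalities.

\begin{itemize}
\item \emph{Symmetrisation and contraction} \cite[Lemma 6.3 and Theorem 4.12]{lt}. Let $\varphi(z,\cdot)$ be $1$-Lipschitz with $\varphi(z,0)=0$, and let $h$ range over a class of real functions. For $p\geq1$,
\[
\Big\|\sup_h\big|(\nu-\nu_N)\varphi(\cdot,h(\cdot))\big|\Big\|_{L^p}\leq\frac4N\Big\|\sup_h\Big|\sum_i\xi_ih(z_i)\Big|\Big\|_{L^p}.
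\]
For expectations of the suprema without absolute values, the same holds with $2$ in place of $4$.
\item \emph{Bernstein's inequality in Hilbert space} \cite[Theorem 3.4]{pinelis}. If the $Y_i$ are independent and centred, $\|Y_i\|\leq b$ and $\sum_i\EB\|Y_i\|^2\leq v$, then $\Pr[\|\sum_iY_i\|\geq t]\leq2\exp(-t^2/(2v+2bt/3))$. Integrating, the $L^p$ norm of $\|\sum_iY_i\|$ is at most $C(\sqrt{pv}+pb)$.
\item \emph{The exponential Efron--Stein inequality} \cite[Corollary 3]{blm}. Let $Z$ be a function of independent variables, and obtain $Z^{(i)}$ by resampling the $i$th. If the conditional expectation of $\sum_i(Z-Z^{(i)})_+^2$ given the original variables is at most $v$, then $\Pr[Z>\EB Z+t]\leq e^{-t^2/(4v)}$.
\item \emph{The Sudakov--Fernique inequality} \cite[Section 3.3]{lt}. If centred Gaussian processes satisfy $\EB(X_s-X_t)^2\leq\EB(Y_s-Y_t)^2$ for all $s,t$, then $\EB\sup X\leq\EB\sup Y$.
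\end{itemize}

We begin with a geometric lemma. Its second part is a Poincar\'e inequality at a positive scale, proved by the usual integration along segments.

\begin{lemma}\label{lem:geometry}
Let $\PB$ be $d$-regular and let $D$ be the diameter of $M$. There is $\beta\geq1$, depending only on the latent space, such that:
\begin{enumerate}
\item For all $z\in M$, $\nu(B(z,R))\leq\beta R^d$ for $R>0$, and $\nu(B(z,R))\geq\beta^{-1}R^d$ for $0<R\leq2D$.
\item Let $0<r\leq D$. Let $J$ be a bounded Borel matrix field on $M$ and $W\geq0$ a Borel function such that $\|J(z)-J(z')\|\leq W(z)$ whenever $\ds(z,z')\leq r$. Then for all $R\geq r$,
\[
\iint_{\ds(z,z')\leq R}\|J(z)-J(z')\|\,d\nu\,d\nu\leq\beta R^d\,\frac Rr\,\nu W.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By compactness there is $R_*>0$ such that every ball of radius $R_*$ lies in a chart. For $R\leq R_*$, the image of $B(z,R)$ in such a chart lies between the intersections of a fixed convex set with Euclidean balls of radii $R/C$ and $CR$ about the image of $z$. Contracting the convex set towards that point shows that the smaller intersection has volume at least $R^d/C$. This proves the first part for $R\leq R_*$, and enlarging $\beta$ gives the rest of it.

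For the second part, identify a chart $U$ with its convex image. If $z,z+h\in U$ are at $\ds$-distance at most $R$, then $\|h\|\leq CR$. For a suitable $m=\lceil CR/r\rceil$, consecutive points $z+jh/m$ are within $\ds$-distance $r$, so
\[
\|J(z)-J(z+h)\|\leq\sum_{j=0}^{m-1}W(z+jh/m).
\]
Integrate first in $z$, using translation invariance and the density bounds, and then in $h$. This gives the claim for pairs lying in $U$. Summing over charts settles the case $R\leq R_*$.

Now write $\mathcal E(U,U')=\int_U\int_{U'}\|J(z)-J(z')\|\,d\nu\,d\nu$. The estimate just proved, with $R=D$, gives $\mathcal E(U,U)\leq Cr^{-1}\nu W$ for each chart. If two charts $U',U''$ meet, their intersection has positive measure, and the triangle inequality through a point of it gives
\[
\nu(U'\cap U'')\,\mathcal E(U,U'')\leq\mathcal E(U,U')+\mathcal E(U'',U'').
\]
Since $M$ is connected, any two charts are joined by a chain of overlapping charts. Hence $\mathcal E(M,M)\leq Cr^{-1}\nu W$, which settles the case $R>R_*$.
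\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:examples}]
Each point of an embedded manifold with corners has a neighbourhood parameterised by the intersection of an open ball with $[0,\infty)^j\times\RB^{d-j}$. If the ball is small, the parameterisation is bi-Lipschitz and the volume density is bounded above and away from zero. Compactness gives regularity. For pushforwards, compose with $G$ and replace $\ds$ by $\lambda\ds$.

For the remaining claims we use
\[
\EB\Big[\min_{i\leq m}\ds(z,z_i)^2\,\Big|\,z\Big]=\int_0^\infty2t\,\big(1-\nu(B(z,t))\big)^m\,dt,\qquad
\int_0^\infty2te^{-at^d}dt=\frac{\Gamma(1+2/d)}{a^{2/d}}\leq a^{-2/d}.
\]
These show that \eqref{eq:dense} holds whenever $\nu(B(z,t))\geq\min\{1,(t/\kappa)^d\}$ for all $z$ and $t$. For the cube this is true with $\kappa=\sqrt d$, by contracting the cube towards $z$. In a regular latent space, points within distance $R_*$ are joined by a chart segment of length at most $C$ times their distance, and any two points are joined by a path of bounded length. The length metric therefore lies between $\ds$ and $C\ds$. It is geodesic by compactness, $G$ is $1$-Lipschitz for it, and Lemma \ref{lem:geometry} gives the required lower bound on balls.

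Let $\nu$ be Gaussian. Put $R=\sqrt{2d}$, so that $\nu(B(0,R))\geq1/2$, and put $q=\frac12e^{-\|z\|^2/2}$. Jensen's inequality and radial monotonicity of the density give
\[
\nu(B(z,t))\geq e^{-\|z\|^2/2}\nu(B(0,t))\geq q(t/R)^d\qquad(t\leq R).
\]
So the range $t\leq R$ contributes at most $2d(mq)^{-2/d}$ to the conditional expectation. The range $t>R$ contributes at most $(1-q)^{m-1}\EB[\|z-z_1\|^2\mid z]\leq(mq)^{-2/d}(d+\|z\|^2)$, because $(1-q)^{m-1}\leq\min\{1,1/(mq)\}$. Finally,
\[
\EB\big[(3d+\|z\|^2)q^{-2/d}\big]=2^{2/d}\Big(1-\frac2d\Big)^{-d/2}\Big(3d+\frac{d}{1-2/d}\Big)\leq2^{2/3}\,3^{3/2}\,6d\leq64d.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:features}]
Write $g_T=\sum_aT_a\psi_a$ and $|T|=\sum_a\|T_a\|$. Let $p=6\log(N/\epsilon)$, so that $p/(N\eta)=6/d'$. By Bernstein's inequality, each $X_a:=N^{-1}\|\sum_i\xi_i\psi_a(z_i)\|$ has $L^p$ norm at most $C/\sqrt{d'}$. Since $m^{1/p}\leq e$, the same is true of $\max_aX_a$.

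For a fixed bounded Borel map $\phi:M\to\RB^{d'}$ and $s>0$, put
\[
Z(\phi,s):=\sup_{|T|\leq s}\big|(\nu-\nu_N)\big(\|g_T-\phi\|-\|\phi\|\big)\big|.
\]
If $\gamma$ is a standard Gaussian vector in $\RB^{d'}$, then $\|x\|=\sqrt{\pi/2}\,\EB|\langle\gamma,x\rangle|$. For fixed $\gamma$, apply symmetrisation and contraction to the functions $\langle\gamma,g_T\rangle$, with $\varphi(z,t)=|t-\langle\gamma,\phi(z)\rangle|-|\langle\gamma,\phi(z)\rangle|$. Averaging over $\gamma$ by Minkowski's inequality gives
\[
\|Z(\phi,s)\|_{L^p}\leq4\sqrt{\pi/2}\;s\,\EB\|\gamma\|\;\big\|\max_aX_a\big\|_{L^p}\leq Cs.
\]
By Markov's inequality, $Z(\phi,s)\leq Cs$ outside an event of probability $e^{-p}$.

Let $b=\|y\|_\infty$. On the event $Z(0,1)\leq C$, homogeneity gives
\[
\nu\|g_T-y\|\leq\nu_N\|g_T-y\|+2b+C|T|
\]
for all $T$. This proves the claim when $|T|\geq b$.

To treat $|T|<b$, let $s_j=2^{-j}b$ for $0\leq j\leq\lceil\log_2N\rceil$. Let $g_j$ minimise $\nu\|g_T-y\|$ over the compact set $|T|\leq s_j$, and put $\phi_j=y-g_j$. These maps do not depend on the sample, and $\|\phi_j\|_\infty\leq b+s_j/\eta$. By Chernoff's bound, the sample mean of a variable with values in $[0,B]$ and mean $\mu$ is at least $\mu-\sqrt{2\mu Bp/N}\geq\frac23\mu-\frac32Bp/N$, with probability at least $1-e^{-p}$. As $p/N\leq6\eta$, outside an event of probability $2e^{-p}$ we have both
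\[
\nu_N\|\phi_j\|\geq\tfrac23\nu\|\phi_j\|-9(\eta b+s_j)\qquad\text{and}\qquad Z(\phi_j,2s_j)\leq Cs_j.
\]
If $|T|\leq s_j$, then $g_T-y=(g_T-g_j)-\phi_j$, and so
\begin{align*}
\nu_N\|g_T-y\|&\geq\nu_N\|\phi_j\|+\big(\nu\|g_T-y\|-\nu\|\phi_j\|\big)-Cs_j\\
&\geq\tfrac23\nu\|g_T-y\|-C(s_j+\eta b).
\end{align*}
The second step uses that the bracket is nonnegative, by the choice of $g_j$. The least $s_j\geq|T|$ satisfies $s_j\leq2|T|+b/N\leq2|T|+\eta b$, which gives the claim. The total probability of failure is at most $(2\log_2N+5)(\epsilon/N)^6\leq\epsilon/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $r=(\Lambda\eta)^{1/d}$ and $\delta=3r$, where $\Lambda\geq1$ will be chosen in terms of the latent space. Constants $C$ depend only on the latent space, and not on $\Lambda$.

\emph{Step 1: partitions.} Let $R_k=2^kr$, and let $K$ be the least index with $R_K\geq D$, so that $R_K\leq2D$. For $0\leq k\leq K$ let $X_k\subset M$ be a maximal set with pairwise distances greater than $R_k$. Then $X_K$ is a single point. The balls $B(a,R_k/2)$, $a\in X_k$, are disjoint. Lemma \ref{lem:geometry} therefore shows that $|X_k|\leq CR_k^{-d}$, and that no point lies in more than $C$ of the balls $B(a,R_k)$.

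For $k<K$ and $a\in X_k$, let $a^+$ be the nearest point to $a$ in $X_{k+1}$. Let $q_0(z)$ be the nearest point to $z$ in $X_0$, and set $q_{k+1}(z)=q_k(z)^+$ and $Q_{k,a}=q_k^{-1}(a)$. Then
\[
Q_{k,a}\subset B(a,2R_k),\qquad B(a,r/2)\subset Q_{0,a}\subset B(a,r).
\]
We call the sets $Q_{0,a}$ \emph{cells}. With $p_k:=\beta(2R_k)^d\geq\eta$ and $\Lambda$ large,
\begin{equation}\label{eq:masses}
\nu(Q_{k,a})\leq p_k,\qquad\nu(Q_{0,a})\geq\frac{\Lambda\eta}{C}\geq\eta,\qquad2\sum_k|X_k|\leq\frac{C}{\Lambda\eta}\leq N.
\end{equation}
In particular $\eta\leq1$.

\emph{Step 2: the good event.} Let $\Pi$ replace a function on $M$ by its $\nu$-mean on each cell. Define
\[
v:=G-\Pi G,\qquad y:=f^*\circ G-\Pi(f^*\circ G).
\]
Then $\|v\|_\infty\leq2r$ and $\|y\|_\infty\leq\min\{2rL^*,2\|f^*\|_\infty\}$. By \eqref{eq:masses}, Theorem \ref{thm:features} applies to $y$ and the features
\begin{equation}\label{eq:features}
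\frac{1_{Q_{0,a}}}{\sqrt{\eta\,\nu(Q_{0,a})}}\quad(a\in X_0),\qquad\qquad\frac{v\,1_{Q_{k,a}}}{2r\sqrt{\eta p_k}}\quad(0\leq k\leq K,\ a\in X_k).
\end{equation}
By Chernoff's bound, every cell $Q$ contains at least $N\nu(Q)/2$ of the $z_i$, except with probability at most $Ne^{-\Lambda N\eta/C}$. This is at most $\epsilon/2$ for large $\Lambda$. From now on we assume both this occupancy and the conclusion of Theorem \ref{thm:features}. Neither event involves a model.

\emph{Step 3: decomposition of the Jacobian.} Fix a model $f$. Write $J=Jf\circ G$, $A_i=\|Jf(x_i)\|$ and $V_i=V_{B(x_i,\delta)}(Jf)$, and let $\bar A,\bar V$ be the sample means. Let $A(z)$ and $W(z)$ be the means of $A_i$ and $V_i$ over the sample points in the cell of $z$. By occupancy,
\[
\nu A\leq2\bar A,\qquad\nu W\leq2\bar V.
\]
If $z$ and $z_i$ share a cell and $\ds(z,z')\leq r$, then $G(z)$ and $G(z')$ lie in $B(x_i,\delta)$. Averaging over such $i$ gives $\|J(z)-J(z')\|\leq W(z)$ and $\|J(z)\|\leq A(z)+W(z)$.

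Let $J_{k,a}$ be the $\nu$-mean of $J$ on $B(a,R_k)$. Put $I_{k,a}=J_{k,a}-J_{k+1,a^+}$ for $k<K$, and $I_{K,a}=J_{K,a}=\nu J$. Then
\begin{equation}\label{eq:telescope}
J_{0,q_0(z)}=\sum_{k=0}^KI_{k,q_k(z)},\qquad\|I_{K,a}\|\leq2(\bar A+\bar V).
\end{equation}
Let $k<K$. Points of $B(a,R_k)$ and of $B(a^+,R_{k+1})$ are within $5R_k$ of each other, and the balls $B(a,R_k)$ have bounded overlap. Both parts of Lemma \ref{lem:geometry} now give
\begin{equation}\label{eq:increments}
\sum_{a\in X_k}\|I_{k,a}\|\leq CR_k^{-2d}\iint_{\ds(z,z')\leq5R_k}\|J(z)-J(z')\|\,d\nu\,d\nu\leq C\,2^kR_k^{-d}\,\bar V.
\end{equation}

\emph{Step 4: linearisation of the error.} Let $e=(f-f^*)\circ G$ and $g(z)=\Pi e(z)+J_{0,q_0(z)}v(z)$. For $z\in Q_{0,a}$, the vector $e(z)-(g(z)-y(z))$ is the mean over $z'\in Q_{0,a}$ of
\[
f(G(z))-f(G(z'))-J_{0,a}\big(G(z)-G(z')\big).
\]
If $z_i\in Q_{0,a}$, then $G(B(a,r))\subset B(x_i,\delta)$, so \eqref{eq:taylor} bounds the norm of this expression by $2rV_i$. It follows that $\|e-(g-y)\|$ is at most $2rW$ everywhere, and at most $2rV_i$ at $z_i$. Hence
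\begin{equation}\label{eq:linearise}
\nu\|e\|\leq\nu\|g-y\|+4r\bar V,\qquad\nu_N\|g-y\|\leq\nu_N\|e\|+2r\bar V.
\end{equation}

\emph{Step 5: the coefficients.} By \eqref{eq:telescope}, $g$ is a combination of the features \eqref{eq:features}. The coefficients of the first family have total norm
\[
\sum_{a\in X_0}\sqrt{\eta\,\nu(Q_{0,a})}\;\|\Pi e(a)\|\leq C\Lambda^{-1/2}\sum_{a\in X_0}\nu(Q_{0,a})\|\Pi e(a)\|\leq C\Lambda^{-1/2}\,\nu\|e\|.
\]
For the second family, use \eqref{eq:telescope}, \eqref{eq:increments}, $p_K\leq C$ and $\eta R_k^{-d}\leq2^{-kd}$. The total norm is
\[
\sum_{k=0}^K2r\sqrt{\eta p_k}\sum_{a\in X_k}\|I_{k,a}\|\leq Cr\sqrt\eta\,(\bar A+\bar V)+Cr\bar V\sum_{k<K}2^{k(1-d/2)}\leq Cr\big(\sqrt\eta\,\bar A+\bar V\big),
\]
since $d\geq3$. Theorem \ref{thm:features} and \eqref{eq:linearise} therefore yield
\[
\nu\|e\|\leq\tfrac32\nu_N\|e\|+C\Lambda^{-1/2}\nu\|e\|+Cr\big(\sqrt\eta\,\bar A+\bar V\big)+C\eta\|y\|_\infty.
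\]
Choose $\Lambda$ so that also $C\Lambda^{-1/2}\leq1/4$, and rearrange. The two bounds on $\|y\|_\infty$ give the two claims.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dense}]
All constants in this proof are absolute. Let $n=\lfloor N/2\rfloor$ and $\tau=\sqrt{u/n}$, so that $\tau\leq\min\{1,\sqrt{3u/N}\}$.

\emph{Step 1: neighbours.} Let $\pi(z)$ be the nearest point to $z$ among $z_1,\dots,z_n$, and let $\rho(z)=\ds(z,\pi(z))$. These $n$ points contain $u$ disjoint groups of size $m=\lfloor n/u\rfloor\geq N/(4u)$. By \eqref{eq:dense} and Markov's inequality, the $\nu$-mean squared distance to a given group exceeds $e\kappa^2m^{-2/d}$ with probability at most $1/e$. The groups are independent and $\sqrt e\,4^{1/3}<3$. Hence, with probability at least $1-e^{-u}$,
\begin{equation}\label{eq:rho}
(\nu\rho^2)^{1/2}\leq3r.
\end{equation}
Condition on such $z_1,\dots,z_n$. Write $z_i'=z_{n+i}$ for $i\leq n$, and let $\nu'$ be the empirical measure of these points. Put $\Delta f(z)=f(G(z))-f(G(\pi(z)))$, and similarly for $f^*$. For every model,
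\begin{equation}\label{eq:difference}
\EB_{x\sim\PB}\|f(x)-f^*(x)\|\leq\ell(f)+\nu\|\Delta f-\Delta f^*\|,\qquad\nu'\|\Delta f-\Delta f^*\|\leq2\ell(f).
\end{equation}

\emph{Step 2: deviations.} For a class $\HC$ of maps $M\to\RB^{d'}$ with $\|h\|\leq H$ pointwise, let $Z(\HC)=\sup_{h\in\HC}(\nu-\nu')\|h\|$. The classes below are either finite-dimensional or built from equicontinuous families on the separable space $M$, so these suprema reduce to countable ones. Replacing $z_i'$ by $z_i''$ lowers $Z(\HC)$ by at most $H(z_i'')/n$. By the exponential Efron--Stein inequality, with probability at least $1-e^{-u}$,
\begin{equation}\label{eq:concentration}
Z(\HC)\leq\EB Z(\HC)+2\tau(\nu H^2)^{1/2}.
\end{equation}
Writing the norm as a Gaussian average as before, symmetrisation and contraction give
\begin{equation}\label{eq:rademacher}
\EB Z(\HC)\leq\frac{\sqrt{2\pi}}{n}\,\EB\sup_{h\in\HC}\sum_i\xi_i\langle\gamma,h(z_i')\rangle.
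\end{equation}

\emph{Step 3: truncation.} For a model $f$ write $J=Jf\circ G$, $V=V_r(f)$ and $A=\max_{i\leq n}\|Jf(x_i)\|$. Let $t=\ds(z,z')$, and cut a geodesic from $z$ to $z'$ into $\lceil t/r\rceil$ equal pieces. Across each piece $J$ changes by at most $V$, and \eqref{eq:taylor} applies. Summing,
\begin{equation}\label{eq:chain}
\begin{gathered}
\|J(z)-J(z')\|\leq(1+t/r)V,\\
\big\|f(G(z'))-f(G(z))-J(z)\big(G(z')-G(z)\big)\big\|\leq t(1+t/r)V.
\end{gathered}
\end{equation}
For $\lambda\in\RB$ let $h_{f,\lambda}=\Delta f-\lambda\Delta f^*$ and $\Phi=\Phi(f,\lambda)=\tau(A+|\lambda|L^*)+V$. By \eqref{eq:chain}, based at $\pi(z)$,
\[
\|h_{f,\lambda}\|\leq\rho\big(A+|\lambda|L^*+(1+\rho/r)V\big).
\]
This is at most $2\rho\Phi/\tau$ on $M_0:=\{\rho\leq r/\tau\}$, and at most $2\rho^2\Phi/r$ elsewhere. Let
\[
\HC:=\{1_{M_0}h_{f,\lambda}:\ \Phi(f,\lambda)\leq1\},\qquad H:=2\rho/\tau.
\]
By \eqref{eq:rho}, \eqref{eq:difference} and homogeneity, every model satisfies
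\[
\EB_{x\sim\PB}\|f(x)-f^*(x)\|\leq3\ell(f)+\big(18r+Z(\HC)\big)\Phi(f,1).
\]
Inequality \eqref{eq:concentration} gives $Z(\HC)\leq\EB Z(\HC)+12r$. As $2e^{-u}\leq\epsilon$, it remains to prove $\EB Z(\HC)\leq Cr$.

\emph{Step 4: chaining.} Choose $K\geq0$ with $2^K\leq n/u<2^{K+1}$. Then $2^{K/2}\leq1/\tau$ and $\kappa2^{-K/d}\leq6^{1/d}r\leq2r$. For $0\leq k\leq K$ let $S_k$ be an auxiliary i.i.d.\ sample of size $2^k$ from $\nu$, these being independent of each other and of the data, and write $S_0=\{s_0\}$. Let $q_K(z)$ be the nearest point to $z$ in $S_K$, and $q_{k-1}(z)$ the nearest point to $q_k(z)$ in $S_{k-1}$.

Let $v=G-G\circ\pi$, so that $\|v\|\leq\rho$. Obtain $\widetilde\HC$ from $\HC$ by replacing $\Delta f$ with $(J\circ q_K)v$. By \eqref{eq:chain}, this changes each member pointwise by at most
\[
B:=\rho\big(2+\rho/r+\ds(\cdot,S_K)/r\big).
\]
So for fixed auxiliary samples, $\EB Z(\HC)\leq\EB Z(\widetilde\HC)+2\nu B$. By \eqref{eq:dense}, \eqref{eq:rho} and Cauchy--Schwarz, the mean of $\nu B$ over the auxiliary samples is at most $21r$.

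To bound $\EB Z(\widetilde\HC)$, write
\[
J\circ q_K=J(s_0)+\sum_{k=1}^K\big(J\circ q_k-J\circ q_{k-1}\big).
\]
When $\Phi\leq1$ we have $|\lambda|L^*\leq1/\tau$ and $\|J(s_0)\|\leq1/\tau+1+\rho(s_0)/r$. On the set $\{q_k=s\}$, the $k$th summand is a constant matrix of norm at most $1+\ds(s,S_{k-1})/r$. Moreover, for any Borel set $U$ and any Borel map $\phi$ with $\|\phi\|\leq\rho$,
\[
\EB\Big\|\sum_i\xi_i(1_U\phi)(z_i')\Big\|\leq\Big(n\int_U\rho^2\,d\nu\Big)^{1/2}.
\]
Insert these estimates in \eqref{eq:rademacher}, use $\EB\|\gamma\|\leq\sqrt{d'}$, and apply Cauchy--Schwarz over $s\in S_k$. The result is
\[
\EB Z(\widetilde\HC)\leq3r\sqrt{\frac{2\pi d'}{n}}\Bigg[\frac2\tau+1+\frac{\rho(s_0)}{r}+\sum_{k=1}^K\bigg(\sum_{s\in S_k}\Big(1+\frac{\ds(s,S_{k-1})}{r}\Big)^2\bigg)^{1/2}\Bigg].
\]
By \eqref{eq:dense} and \eqref{eq:rho}, the mean of the bracket over the auxiliary samples is at most
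\[
\frac2\tau+4+\sum_{k=1}^K2^{k/2}\big(1+2\cdot2^{(K-k+1)/d}\big)\leq\frac C\tau,
\]
because $1/2-1/d\geq1/6$. Since $\sqrt{d'/n}\leq\tau$, we conclude that $\EB Z(\HC)\leq Cr$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:networks}]
Here constants may depend on $\sigma,w,L$. By induction, all members of $\NC_l$, $l\leq L$, are $C$-Lipschitz. Use Steps 1 and 2 of the preceding proof, with $\HC=\{\Delta f-\Delta f^*:f\in\NC_L\}$ and $H=(C+L^*)\rho$. With probability at least $1-\epsilon$, the test error of every $f\in\NC_L$ is at most
\[
3\ell(f)+\EB Z(\HC)+6(C+L^*)r\tau.
\]
It suffices to show that $\EB Z(\HC)\leq Cr/\sqrt n$. Let the $\gamma_i$ be independent standard Gaussians. Apply symmetrisation and contraction, note that $\sum_i\xi_i\Delta f^*(z_i')$ has mean zero, and compare signs with Gaussians by Jensen's inequality. This gives
\[
\EB Z(\HC)\leq\frac{\sqrt{2\pi}}n\,\EB\sup_{f\in\NC_L}\sum_i\gamma_i\Delta f(z_i').
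\]
Fix $a_i=G(z_i')$ and $b_i=G(\pi(z_i'))$, let $t\in\RB^n$ have entries $t_i=\|a_i-b_i\|$, and define
\[
\Gamma_l:=\EB_\gamma\sup_{g\in\NC_l}\sum_i\gamma_i\big(g(a_i)-g(b_i)\big),\qquad\Gamma_l':=\EB_\gamma\sup_{g\in\NC_l}\sum_i\gamma_it_ig(b_i).
\]
Cauchy--Schwarz gives $\Gamma_1\leq w\|t\|$ and $\Gamma_1'\leq2w\|t\|$.

The class $\NC_{l+1}$ is $w$ times the absolutely convex hull of $\{1\}\cup\sigma\circ\NC_l$. Since $0\in\sigma\circ\NC_l$, inserting absolute values at most doubles an expected supremum over $\sigma\circ\NC_l$. The Sudakov--Fernique inequality thus gives $\Gamma_{l+1}'\leq w\|t\|+C\Gamma_l'$.

Next, $F(p,q):=\sigma(q+p)-\sigma(q)$ satisfies $|F(p,q)-F(\tilde p,\tilde q)|\leq C|p-\tilde p|+C|p|\,|q-\tilde q|$. Take $p=g(a_i)-g(b_i)$ and $q=g(b_i)$, so that $|p|\leq Ct_i$. It follows that the increments of the process $g\mapsto\sum_i\gamma_i\big(\sigma(g(a_i))-\sigma(g(b_i))\big)$ are dominated in $L^2$ by those of
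\[
g\mapsto C\sum_i\gamma_i\big(g(a_i)-g(b_i)\big)+C\sum_i\gamma_i't_ig(b_i),
\]
where the $\gamma_i'$ are further independent Gaussians. Hence $\Gamma_{l+1}\leq C(\Gamma_l+\Gamma_l')$. By induction $\Gamma_L\leq C\|t\|$, and $\EB\|t\|\leq3r\sqrt n$ by \eqref{eq:rho}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Cut $[0,1]^d$ into $K=m^d$ congruent cubes $Q$, and let $\phi_Q(z)$ be the distance from $z$ to $\RB^d\setminus Q$. By scaling, $\int\phi_Q=c_dK^{-1-1/d}$ with $c_d>0$. If $z\in Q$ and $z'\in Q'\neq Q$, then $\phi_Q(z)+\phi_{Q'}(z')\leq\|z-z'\|$. Thus the map $(\phi_Q)_Q:\RB^d\to\RB^K$ is $1$-Lipschitz, with values in the unit ball, and any sum of distinct $\phi_Q$ is $1$-Lipschitz. Almost surely no $z_i$ lies on the boundary of a cube. Let $\mathcal U$ be the set of cubes containing no $z_i$. We set $Jf=0$ where $f$ is not differentiable.

For statements 1, 2 and 4 take $m=\lceil(2N)^{1/d}\rceil$, so that $K$ is of order $N$ and $|\mathcal U|\geq K/2$.

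For statement 1, let $G=(\phi_Q)_Q$ and $f(x)=|\mathcal U|^{-1/2}\sum_{Q\in\mathcal U}x_Q$. This linear map has norm one, vanishes on the sample, and has $R(f)=c_d|\mathcal U|^{1/2}K^{-1-1/d}$. Composing it $L-1$ times with $\sigma$ gives an interpolating member of $\NC_L$. Since $0\leq f\circ G\leq|\mathcal U|^{-1/2}$, this changes the error by at most a constant factor when $\sigma'(0)\neq0$ and $N$ is large.

In statements 2--4 let $G$ be the identity. For statement 2 take $f=\sum_{Q\in\mathcal U}\phi_Q$, which vanishes near every sample point and has $R(f)\geq\frac12c_dK^{-1/d}$. For statement 4 take $f^*=\phi_Q$ for one fixed cube, which the sample misses with probability at least $1-N/K\geq1/2$.

For statement 3 take $m=\lceil(2N/\log N)^{1/d}\rceil$, so that $1/m$ is of order $\delta$. Then $\EB|\mathcal U|=K(1-1/K)^N\to\infty$. The variance of $|\mathcal U|$ is at most its mean, because $(1-2/K)^N\leq(1-1/K)^{2N}$. So $\mathcal U$ is nonempty with probability tending to one. The $\delta$-neighbourhood of each cube has volume $O(\log N/N)$. By Chernoff's bound and a union bound, with probability tending to one each of these neighbourhoods contains at most $C\log N$ sample points. Let $f=\phi_Q$ for one $Q\in\mathcal U$. Then $V_{B(x_i,\delta)}(Jf)$ is at most $2$, and vanishes unless $x_i$ is within $\delta$ of $Q$. Its sample mean is therefore at most $2C\log N/N$, whereas $R(f)=c_dK^{-1-1/d}$ is of order $\delta\log N/N$.

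For statement 5, let $p=1/(2N)$ and define $D$ by $2D^2p^{1-2/d}=1$. Take $M=[0,D]$, with mass $p$ at $D$ and mass $1-p$ at $0$, and let $G$ and $f^*$ be the identity. For every $m\geq1$,
\[
\EB\min_{i\leq m}|z-z_i|^2=D^2\big(p(1-p)^m+(1-p)p^m\big)\leq2D^2p\,e^{-pm}\leq2D^2p\,(pm)^{-2/d}=m^{-2/d}.
\]
So the distribution is $(1,d)$-dense. With probability at least $1/2$ every sample point is $0$. The model $f=0$ then interpolates, and $R(f)=pD=p^{1/2+1/d}/\sqrt2$.
\end{proof}

\end{document}
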